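\documentclass[11pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\uc}{\underline{c}}
\DeclareMathOperator{\dv}{div}

\title{Dimension-Free Approachability in Stackelberg Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kalathil, Borkar and Jain \cite{KBJ} studied Blackwell's approachability in Stackelberg stochastic games, where a follower acts after seeing the action of a leader. Their analysis, like Blackwell's, rests on Euclidean projection. We ask whether approachability in these games slows down when the number of costs grows or the norm changes. Under a recurrence assumption, we give bounds that depend on neither. Every approachable closed set, convex or not, in any normed space and against a follower with any action set, can be approached at rate $O(1/\sqrt n)$. If the transitions are deterministic, it can be approached at rate $O(1/n)$ on every play. The constants involve only the numbers of states and leader actions and a mean return time. Both exponents are optimal, and we prove that neither constant can be made polynomial in these quantities. A polynomial constant is available for the rate $1/\sqrt n$ when the game has few distinct transition laws.
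\end{abstract}

\section{Introduction}
\label{sec:intro}

A controller with several objectives often has very many of them. A network operator may owe a delay guarantee to each of its users, and is then judged by the worst violation. A scheduler may have to keep a whole empirical distribution near a prescribed family, and is then judged in total variation. In both cases the average cost is a vector of high or infinite dimension, and the relevant norm is far from Euclidean. Converting a Euclidean guarantee to such a norm loses a factor that grows with the dimension.

For repeated games with simultaneous moves, Blackwell \cite{Blackwell} obtained the Euclidean rate $1/\sqrt n$. By \cite{Hou,Spinat}, this rate holds for every approachable closed set of a finite game. Perchet and Mannor \cite{PM} gave geometric conditions under which it improves to $1/n$. The usual bounds for other norms depend on the norm; for the maximum of $K$ costs they are of order $\sqrt{\log K/n}$ \cite{Perchet,Kwon}. Infinite-dimensional costs were considered in \cite{Lehrer} and \cite{RST}. The latter article shows that Blackwell's theorem holds for all games with costs in a given Banach space exactly when bounded martingale differences in that space obey a uniform law of large numbers. This excludes $\ell_1$ and $c_0$.

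Approachability in stochastic games goes back to Shimkin and Shwartz \cite{SS}, who revise the policy at the returns to a fixed state; see also \cite{Milman,Kamal}. Mannor and Tsitsiklis \cite{MT} studied the Stackelberg order of play in finite repeated games and characterized the approachable polyhedra. Kalathil, Borkar and Jain \cite{KBJ} treated finite Stackelberg stochastic games with costs in $\R^K$. They gave a strategy that is updated at every stage, and remarked that it should converge like an inverse power of time. Turn-based games with several mean-payoff constraints are also studied in verification \cite{CD}. For integer costs on a finite graph, article \cite{JLS} bounds the running sums in terms of the graph, the weights and the dimension.

The question of this paper is whether, in the model of \cite{KBJ}, the geometry of the costs has to enter the rate at all. It does not, because the Stackelberg order permits a strategy that never projects. Consider a game with one state and a convex target $D$. The leader keeps a stock of the follower's past replies to each of her actions. If $D$ is approachable and every action is in stock, some mixture of the stocked costs lies in $D$, and she writes that mixture off. She then plays an action whose stock is low. The stocks stay bounded, so the total cost stays within a bounded distance of $nD$, by the triangle inequality alone. To extend this argument we must handle random transitions without a law of large numbers for the costs, and non-convex targets without Blackwell's geometric condition.

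Let $m$ be the number of pure stationary policies of the leader, $\cS$ the state space, and $H$ a bound on the mean time to reach a fixed state. Our results are as follows.
\begin{enumerate}
\item[(i)] Every approachable closed set in every normed space can be approached with expected error $28H\sqrt{m|\cS|/n}$. With deterministic transitions the error is at most $4mH/n$ on every play (Theorem \ref{thm:main}). To our knowledge, the rate $1/n$ for all approachable closed sets is new even for finite Stackelberg repeated games in the plane.
\item[(ii)] If the game has only $J$ distinct transition laws, counted separately for each state and leader action, the expected error can be made at most $24JH/\sqrt n$ (Theorem \ref{thm:types}).
\item[(iii)] The deterministic bound is attained up to a factor $O(\log m)$ by games with two costs and $O(\log m)$ states (Theorem \ref{thm:fold}). With random transitions, no bound of the form $\mathrm{poly}(|\cS|,|\cA^1|,H)\,n^{-\gamma}$ holds for any $\gamma>0$, where $|\cA^1|$ is the largest number of leader actions in a state. This is so even for finite irreducible games and convex targets (Theorem \ref{thm:lower}).
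\end{enumerate}

Section \ref{sec:prelim} sets up the model, and Section \ref{sec:main} proves the main theorem. Section \ref{sec:ext} treats convex sets and games with few transition laws. The lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:conclusion} lists what remains open. Standard facts about scalar games are collected in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

The state space $\cS$ is finite. In state $s$ the leader picks an action $a$ from a finite non-empty set $\cA^1(s)$. The follower sees $a$ and picks $b$ from an arbitrary non-empty set $\cA^2(s,a)$. We call $e=(s,a,b)$ a \emph{move at $s$}, and write $\cE$ for the set of moves. After the move $e$, the next state is drawn from $p(e,\cdot)$. The cost $\uc(e)$ lies in a real normed space $X$, and $\|\uc(e)\|\le1$. Both agents know the game and observe all past moves. The state and the move at stage $n\ge1$ are $s_n$ and $e_n$, and
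\[
x_n=\frac1n\sum_{t=1}^n\uc(e_t),\qquad \|x-D\|=\inf_{y\in D}\|x-y\|.
\]
A behavioral strategy chooses a finitely supported distribution over actions after each history. Only finitely many histories of each length then have positive probability, so no question of measurability arises. Let $\Pi=\prod_s\cA^1(s)$ be the set of pure stationary policies of the leader, and let $m=|\Pi|$.

The following assumption is in force throughout.

\begin{assumption}
\label{ass:rec}
There are a state $o$ and a number $H<\infty$ such that, from every initial state and under every pair of strategies, $\ell=\min\{n\ge1:s_{n+1}=o\}$ has mean at most $H$.
\end{assumption}

This is a recurrence condition of the kind used in \cite{SS}. For finite games it follows from the irreducibility assumption of \cite{KBJ}, though not from their uni-chain assumption. We take $s_1=o$. The play then splits into \emph{excursions}, each beginning with a move at $o$ and ending on the next arrival at $o$.

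\begin{definition}[Approachable Set]
A closed set $D\subseteq X$ is approachable if the leader has a behavioral strategy under which $\|x_n-D\|\to0$ almost surely against every strategy of the follower.
\end{definition}

\begin{remark}
The definition asks for no rate and no uniformity over the follower's strategies. From an initial state other than $o$, the leader can wait for the first visit to $o$. This adds $2H/n$ to the bounds in Theorems \ref{thm:main} and \ref{thm:types}.
\end{remark}

A \emph{flow} is a finitely supported function $f:\cE\to[0,\infty)$. We write $|f|$ for its total mass, $f(s)$ for its mass on the moves at $s$, and
\[
\uc(f)=\sum_ef(e)\uc(e),\qquad \dv f(s)=f(s)-\sum_ef(e)p(e,s).
\]
Note that $\sum_s\dv f(s)=0$. A flow with zero divergence is a \emph{circulation}, and a circulation of mass one is an \emph{ergodic occupation measure}. For $\pi\in\Pi$, let $\Psi_\pi$ be the set of ergodic occupation measures carried by the moves with $a=\pi(s)$. It is non-empty, since every finite Markov chain has an invariant distribution.

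Assumption \ref{ass:rec} bounds the mass of a flow in terms of its divergence:
\begin{equation}
\label{eq:mass}
|f|\le H\Big(f(o)+\sum_{s\ne o}\big(\dv f(s)\big)^+\Big).
\end{equation}
To see this, let $T(s)\in[1,H]$ be the supremum of $\E\ell$ over all pairs of strategies from $s$. Playing a move $e$ at $s$ and continuing with nearly maximizing strategies gives
\begin{equation}
\label{eq:T}
1\le T(s)-\sum_{s'\ne o}p(e,s')T(s').
\end{equation}
Multiplying by $f(e)$ and summing gives $|f|\le T(o)f(o)+\sum_{s\neq o}T(s)\dv f(s)$, and \eqref{eq:mass} follows.

\section{Rates of Approachability of Closed Sets}
\label{sec:main}

This section proves the following theorem. The space $X$, the set $D$ and the follower's action sets do not appear in its bounds.

\begin{theorem}
\label{thm:main}
Let $D\subseteq X$ be closed and approachable. The leader has a pure strategy with the following properties.

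(i) (Random Transitions) Against every strategy of the follower, $\|x_n-D\|\to0$ almost surely, and
\[
\E\|x_n-D\|\le28H\sqrt{\frac{m|\cS|}{n}}\qquad\text{for all }n\ge1.
\]

(ii) (Deterministic Transitions) If every $p(e,\cdot)$ is a point mass, then on every play
\[
\|x_n-D\|\le\frac{4mH}{n}\qquad\text{for all }n\ge1.
\]
\end{theorem}

The proof has two parts. We first show that if $D$ is approachable, the leader can stay exactly inside $D$ in an idealized game where the follower reveals his replies in advance. We then show that she can imitate the idealized game in the real one, by feeding it replies that the follower has already made.

A \emph{table} is a family $\tau=(\psi_\pi)_{\pi\in\Pi}$ with $\psi_\pi\in\Psi_\pi$. Let $Q(\tau)$ be the convex hull of its $m$ entries.

\begin{definition}[Selection Rule]
A rule assigns to each finite sequence of tables $(\tau_1,\dots,\tau_k)$ a probability vector $\alpha$ on $\Pi$. If $\tau_k=(\psi_\pi)$, its answer is $q_k=\sum_\pi\alpha_\pi\psi_\pi\in Q(\tau_k)$. It is a selection rule for $D$ if, along every sequence of tables, the successive answers satisfy
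\begin{equation}
\label{eq:rule}
\tfrac1k\,\uc(q_1+\dots+q_k)\in D\qquad\text{for all }k\ge1.
\end{equation}
\end{definition}

Selection rules are a discrete counterpart of the non-anticipating strategies that link approachability to differential games \cite{AQS}. To construct one, we start with a finite-dimensional statement about the follower. Its proof is the argument of \cite{Blackwell,SS}.

\begin{proposition}
\label{prop:force}
For every table $\tau$ there are a constant $\kappa$ and a pure strategy of the follower with the following property. From every initial state, against every strategy of the leader and for every $L\geq 1$, the empirical distribution $f$ of the first $L$ moves satisfies
\[
\E\min_{q\in Q(\tau)}\|f-q\|_1\le\kappa/\sqrt L.
\]
\end{proposition}

\begin{proof}
Let $\tau=(\psi_\pi)$. Restrict the follower to finite non-empty action sets such that the resulting set of moves $\cE_0$ carries every $\psi_\pi$. For $\lambda\in\R^{\cE_0}$, let $g(\lambda)$, $\pi_\lambda$ and $\beta_\lambda$ be the value and the optimal policies of the scalar game with cost $\lambda$, as in the Appendix.

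The follower plays any of these actions until the play is at $o$. Put $\Delta_0=0$. In the $i$th excursion he uses $\beta_\lambda$ with $\lambda=\Delta_{i-1}$. If this excursion has length $\ell_i$ and vector of move counts $N_i$, he sets
\[
\Delta_i=\Delta_{i-1}+\ell_i\psi_{\pi_\lambda}-N_i.
\]
By (A1) and (A2) of the Appendix, $\langle\Delta_{i-1},\Delta_i-\Delta_{i-1}\rangle$ has non-positive conditional mean. The increment is a difference of two non-negative vectors of mass $\ell_i$, so its squared Euclidean norm is at most $2\ell_i^2$. By (A3), $\|\Delta_i\|_2^2-4H^2i$ is a supermartingale.

The number $I\le L$ of excursions that begin in the first $L$ stages is a stopping time, so $\E\|\Delta_I\|_2\le2H\sqrt L$. Moreover $\Delta_I+\sum_{i\le I}N_i\in(\sum_{i\le I}\ell_i)Q(\tau)$. These $I$ excursions differ from the first $L$ stages by an initial segment and an overshoot, each of mean length at most $H$. Hence
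\[
L\;\E\min_{q\in Q(\tau)}\|f-q\|_1\le2H\sqrt{|\cE_0|L}+4H.\qedhere
\]
\end{proof}

The constant $\kappa$ depends on the table. It disappears in the next proposition, which is qualitative.

\begin{proposition}
\label{prop:rule}
Every approachable closed set has a selection rule.
\end{proposition}

\begin{proof}
Suppose that a non-empty closed set $D$ has no selection rule. The rules form a product of simplices, which is compact by Tychonoff's theorem. For a fixed finite sequence of tables, condition \eqref{eq:rule} defines a closed set of rules. So there are a finite set $\mathcal T$ of tables and an integer $k_0$ such that no rule satisfies \eqref{eq:rule} for all sequences from $\mathcal T$ of length at most $k_0$.

Consider the following game of $k_0$ rounds. In round $k$ the follower picks $\tau_k\in\mathcal T$, and then the leader picks $q_k\in Q(\tau_k)$. At the end she pays
\[
\max_{k\le k_0}\big\|\tfrac1k\uc(q_1+\dots+q_k)-D\big\|.
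\]
The choice sets are compact and the payment is continuous, so backward induction gives a value and pure optimal strategies. If the value were zero, an optimal strategy of the leader would yield a rule of the kind just excluded. Thus the value is some $2\varepsilon>0$. Fix an optimal strategy of the follower.

We return to the stochastic game, after any history of length $t$. The follower plays $k_0$ blocks of $L$ stages. In block $k$ he applies Proposition \ref{prop:force} to the table $\tau_k$ that his optimal strategy prescribes after $q_1,\dots,q_{k-1}$. He then defines $q_k$ to be a point of $Q(\tau_k)$ nearest in $\|\cdot\|_1$ to the empirical distribution $f_k$ of the block. For every $k\le k_0$,
\[
\big\|x_{t+kL}-\tfrac1k\uc(q_1+\dots+q_k)\big\|\le\frac{2t}{L}+\sum_{j\le k_0}\|f_j-q_j\|_1.
\]
Since $\mathcal T$ is finite, he can choose $L$ so that the right side is at most $\varepsilon$ with conditional probability at least $1/2$, whatever the leader does. On that event, $\|x_{t+kL}-D\|\ge\varepsilon$ for some $k\le k_0$. He repeats this procedure forever. By the conditional Borel--Cantelli lemma, $\|x_n-D\|\ge\varepsilon$ infinitely often almost surely. So $D$ is not approachable.
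\end{proof}

Fix a selection rule for $D$. Suppose that by stage $n$ the leader has submitted $k$ tables to it. Let $C=q_1+\dots+q_k$ be the sum of the answers, and let $N$ count the first $n$ moves. Then
\begin{equation}
\label{eq:transfer}
n\|x_n-D\|\le2\|N-C\|_1.
\end{equation}
Indeed, there is $y\in D$ with $\|y\|\le1$ and $\uc(C)=ky$. (If $k=0$, take the cost of the answer to any single table.) We have $n(x_n-y)=\uc(N)-\uc(C)-(n-k)y$ and $|n-k|\le\|N-C\|_1$, which gives \eqref{eq:transfer}.

It remains to keep $N$ close to $C$, a problem in which the costs play no part. Tables consist of circulations, whereas the moves actually played form a circulation only up to the noise in the transitions. The leader therefore repairs them with a small amount of fictitious play.

For $\pi\in\Pi$ and $s\ne o$, let $g_s^\pi$ be the expected vector of move counts from $s$ until arrival at $o$, under $\pi$ and one fixed pure stationary policy of the follower. Then
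\begin{equation}
\label{eq:filler}
|g_s^\pi|\le H,\qquad\dv g_s^\pi(s')=I\{s'=s\}\quad\text{for }s'\ne o.
\end{equation}
For each $\pi$ the leader keeps five flows, all initially zero:
\begin{itemize}
\item $N^\pi$, the moves played under $\pi$;
\item $G^\pi$, the fictitious moves;
\item $R^\pi$, the played moves not yet made part of a circulation;
\item $W^\pi$, the circulation in stock;
\item $C^\pi$, the circulation already written off.
\end{itemize}

\noindent\textbf{Approachability Strategy:}
\begin{enumerate}
\item While $|W^\pi|\ge1$ for all $\pi$, submit the table $(W^\pi/|W^\pi|)_\pi$ to the selection rule. If the rule returns $\alpha$, transfer $\alpha_\pi W^\pi/|W^\pi|$ from $W^\pi$ to $C^\pi$ for each $\pi$.
\item Choose $\pi$ with $|W^\pi|<1$ and follow it for one excursion. Add each move to $N^\pi$ and to $R^\pi$ as it is played.
\item Among the flows $f\le R^\pi$ with $\dv f(s)\le0$ for all $s\ne o$, choose one of largest mass. Put $g=-\sum_{s\ne o}\dv f(s)\,g_s^\pi$. Subtract $f$ from $R^\pi$, add $g$ to $G^\pi$, and add $f+g$ to $W^\pi$.
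\item Go to step 1.
\end{enumerate}

The loop in step 1 ends because each pass lowers the total stock by one. Step 3 is a linear program over a non-empty compact polytope. By \eqref{eq:filler}, $f+g$ has zero divergence away from $o$, and hence also at $o$. Thus $W^\pi$ and $C^\pi$ are always circulations carried by the moves of $\pi$, and step 1 submits valid tables. At all times $\sum_\pi C^\pi$ is the sum of the answers, and
\begin{equation}
\label{eq:books}
N^\pi+G^\pi=R^\pi+W^\pi+C^\pi.
\end{equation}

The error is controlled by the real-valued martingales
\[
Z_n^\pi(s)=\sum_{t\le n}I\{\text{stage $t$ is played under }\pi\}\big(I\{s_{t+1}=s\}-p(e_t,s)\big),\qquad s\ne o.
\]
Put $\zeta_n^\pi(s)=\max_{t\le n}|Z_t^\pi(s)|$ and $\zeta_n^\pi=\sum_{s\ne o}\zeta_n^\pi(s)$.

\begin{proposition}
\label{prop:track}
On every play, after every stage $n$ and for every $\pi\in\Pi$,
\[
\|N^\pi-C^\pi\|_1\le1+H+6H\zeta_n^\pi.
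\]
\end{proposition}

\begin{proof}
We drop the superscript $\pi$. In a completed excursion, the number of moves at $s\ne o$ equals the number of arrivals at $s$. So after each execution of step 3 for $\pi$ we have $\dv N(s)=Z(s)$, and \eqref{eq:books} gives
\begin{equation}
\label{eq:divR}
\dv R(s)=Z(s)+\dv G(s),\qquad s\ne o.
\end{equation}

Raising $f$ on a move at $s$ cannot raise $\dv f$ at any other state. The maximal flow in step 3 therefore takes all of $R$ at $o$, and all of $R$ at every $s\neq o$ with $\dv f(s)<0$. At such a state $s$, we have $R(s)=0$ after the step. Hence $\dv R(s)\le0$, and \eqref{eq:divR} gives $\dv G(s)\le-Z(s)$. At the other states $s\ne o$, the step leaves $\dv G(s)$ unchanged. By induction, $0\le\dv G(s)\le\zeta_n(s)$ at all times up to stage $n$.

Now $G=\sum_{s\ne o}\dv G(s)\,g_s$, and $R(o)=0$ after step 3. By \eqref{eq:filler}, \eqref{eq:mass} and \eqref{eq:divR}, up to stage $n$ we have
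\begin{equation}
\label{eq:GR}
|G|\le H\zeta_n\ \text{ always},\qquad|R|\le2H\zeta_n\ \text{ at the start of each excursion under }\pi.
\end{equation}

If $\pi$ has not been used by stage $n$, there is nothing to prove. Otherwise consider the last excursion under $\pi$ that has begun by then. Use primes for the flows at its start, and let $N^*=N-N'$ count its moves up to stage $n$. We have $N^*(o)=1$. For $s\ne o$, each of its moves at $s$ follows an arrival at $s$, so $\dv N^*(s)$ is at most the increment of $Z(s)$ over these moves. This increment is at most $2\zeta_n(s)$, and \eqref{eq:mass} gives $|N^*|\le H+2H\zeta_n$.

Step 2 ensures $|W'|<1$, and $C\ge C'$. Taking masses in \eqref{eq:books} at the two times gives
\[
|R|+|W|\le|R'|+|W'|+|N^*|+|G|\le1+H+5H\zeta_n.
\]
Finally, $\|N-C\|_1\le|R|+|W|+|G|$ by \eqref{eq:books}, and \eqref{eq:GR} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
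Use the strategy above with the selection rule from Proposition \ref{prop:rule}. By \eqref{eq:transfer}, Proposition \ref{prop:track} and $H\ge1$, on every play
\begin{equation}
\label{eq:pathwise}
n\|x_n-D\|\le4mH+12H\sum_\pi\zeta_n^\pi.
\end{equation}
With deterministic transitions all the martingales vanish, which proves (ii).

In general there are finitely many of them and their increments are bounded. So $\zeta_n^\pi/n\to0$ almost surely, and $\|x_n-D\|\to0$. Each stage is played under exactly one policy, so
\[
\sum_\pi\sum_{s\ne o}\E Z_n^\pi(s)^2=\sum_{t\le n}\E\sum_{s\ne o}p(e_t,s)\big(1-p(e_t,s)\big)\le n.
\]
The inequalities of Doob and Cauchy--Schwarz give $\E\sum_\pi\zeta_n^\pi\le2\sqrt{m|\cS|n}$. Therefore
\[
\E\|x_n-D\|\le\frac{4mH}{n}+24H\sqrt{\frac{m|\cS|}{n}}.
\]
This proves (i) for $n\ge m$. For $n<m$, note that $\|x_n-D\|\le2$, because $D$ meets the unit ball.
\end{proof}

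\begin{remark}
\label{rem:iff}
The proof uses approachability only through the selection rule. So a closed set is approachable if and only if it has a selection rule. For non-convex sets the rule comes from a compactness argument, and we do not claim that it can be computed.
\end{remark}

\begin{remark}
Cancelling linear dependences to get bounds valid in every norm is a classical device in vector balancing \cite{Barany,BG}. The view of a play as an interleaving of one Markov chain per pure stationary policy appears in \cite{AK}.
\end{remark}

\begin{remark}
Part (ii) needs the Stackelberg order. In matching pennies with simultaneous moves, $\{0\}$ is approachable. Against a uniformly random opponent, however, the total cost is a simple random walk.
\end{remark}

\section{Extensions}
\label{sec:ext}

\subsection{Convex Sets in Normed Spaces}

For convex sets, the half-space criterion of \cite{Blackwell,SS,MT,KBJ} extends to every normed space, and the selection rule is explicit.

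\begin{proposition}
\label{prop:convex}
A non-empty closed convex set $D\subseteq X$ is approachable if and only if, for every continuous linear functional $\lambda$ on $X$,
\begin{equation}
\label{eq:halfspace}
\min_{\pi\in\Pi}\ \sup_{\psi\in\Psi_\pi}\lambda(\uc(\psi))\le\sup_{y\in D}\lambda(y).
\end{equation}
In that case, answering each table $\tau$ by any $q\in Q(\tau)$ with $\uc(q)\in D$ is a selection rule.
\end{proposition}

\begin{proof}
If a selection rule exists, then \eqref{eq:rule} with $k=1$ shows that $\uc(Q(\tau))$ meets $D$ for every table $\tau$. Conversely, if these sets all meet $D$, the stated rule satisfies \eqref{eq:rule} by convexity. The set $\uc(Q(\tau))$ is compact and convex. By the Hahn--Banach theorem, it misses $D$ exactly when some $\lambda$ satisfies $\lambda(\uc(\psi_\pi))>\sup_D\lambda$ for every entry $\psi_\pi$ of $\tau$. Such a table exists exactly when \eqref{eq:halfspace} fails for some $\lambda$. Now apply Remark \ref{rem:iff}.
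\end{proof}

\subsection{Games with Few Transition Laws}

The number $m$ is typically exponential in the number of states. It can be avoided if the follower has limited influence on the transitions, however many costs he can choose from. Define the \emph{type} of a move $e=(s,a,b)$ to be $(s,a,p(e,\cdot))$, and let $J$ be the number of types. If the follower does not affect the transitions, then $J=\sum_s|\cA^1(s)|$. If the transitions are deterministic, then $J\le|\cS|\sum_s|\cA^1(s)|$.

\begin{theorem}
\label{thm:types}
Suppose that $J<\infty$, and let $D\subseteq X$ be closed and approachable. The leader has a pure strategy such that $\E\|x_n-D\|\le24JH/\sqrt n$ for all $n$ and all strategies of the follower.
\end{theorem}

\begin{proof}
We steer the difference between played and planned type counts to zero, as in response-based approachability \cite{BS}, and keep one stock per type. For a flow $f$, let $\bar f\in\R^J$ list its masses on the types. The types are the moves of a finite game satisfying Assumption \ref{ass:rec}. Let $g(\lambda)$, $\pi_\lambda$ and $\beta_\lambda$ refer to that game.

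The leader keeps the move counts $N$, a fictitious flow $G$, the sum $C$ of the answers of a selection rule, and the stock $W=N+G-C$. All are initially zero. In excursion $i$ she plays $\pi_\lambda$, where $\lambda=\Delta_{i-1}$ is the value of $\bar N-\bar C$ at its start. If the excursion has length $\ell_i$, she then performs the following two operations $\ell_i$ times.
\begin{enumerate}
\item For each type $j$ with $\bar W(j)<1$, add mass $1-\bar W(j)$ to $G$ on a fixed move of type $j$. For every $j$, let $w_j$ be the restriction of $W$ to type $j$, normalized to mass one.
\item Submit the table whose entry $\psi_\pi$ is an ergodic occupation measure of $\pi$ against the follower who, at $(s,a)$, draws his move from $w_{\beta_\lambda(s,a)}$. Add the answer $q$ to $C$.
\end{enumerate}
Each answer has the form $q=\sum_j\bar q(j)w_j$ with $\bar q(j)\le1\le\bar W(j)$, so $W$ stays non-negative.

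By (A2), each answer satisfies $\langle\lambda,\bar q\rangle\ge g(\lambda)$. Together with (A1), this shows that $\langle\Delta_{i-1},\Delta_i-\Delta_{i-1}\rangle$ has non-positive conditional mean. As in Proposition \ref{prop:force}, $\|\Delta_i\|_2^2+4H^2(n-i)$ is a non-negative supermartingale for $0\le i\le n$. So $\Delta^*=\max_{i\le n}\|\Delta_i\|_2$ satisfies $\mathbb P(\Delta^*\ge u)\le4H^2n/u^2$, and $\E\Delta^*\le4H\sqrt n$.

Just after mass of type $j$ is added following excursion $i$, we have
\[
\bar G(j)=1+\bar C(j)-\bar N(j)\le1-\Delta_i(j),
\]
because $N$ is fixed and $C$ increases during the $\ell_i$ repetitions. Hence $|G|\le J(1+\Delta^*)$ up to stage $n$. At the start of each excursion $|N|=|C|$, so $|W|=|G|$ and $\|N-C\|_1\le2|G|$. The excursion containing stage $n$ adds at most $\max_{i\le n}\ell_i$ to this distance, and the mean of that maximum is at most $H\sqrt{2n}$ by (A3). Thus at stage $n$
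\[
\E\|N-C\|_1\le2J(1+4H\sqrt n)+H\sqrt{2n}\le12JH\sqrt n.
\]
The theorem follows from \eqref{eq:transfer}.
\end{proof}

\section{Lower Bounds for Approachability in Stackelberg Stochastic Games}
\label{sec:lower}

The exponent in Theorem \ref{thm:main}(i) is optimal: take two states, drawn independently and uniformly, with costs $\pm1$ and $D=\{0\}$. This section shows that the exponent in part (ii) is also optimal, and that neither constant can be replaced by a polynomial in $|\cS|$, $|\cA^1|$ and $H$.

\subsection{Deterministic Transitions}

The first construction uses an iterated folding map, the device behind depth separations for neural networks \cite{Telgarsky}.

\begin{theorem}
\label{thm:fold}
For every $d\ge2$ there are a finite deterministic game with $2d+3$ states, $m=2^{d+1}$, $H=d+2$ and costs in $(\R^2,\|\cdot\|_\infty)$, and an approachable convex set $D$, with the following property. The follower has a strategy under which, on every play, $\|x_n-D\|>m/(8n)$ for infinitely many $n$.
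\end{theorem}

\begin{proof}
The states are $o$ and $P_j,M_j$ for $0\le j\le d$. The moves are as follows, with $1\le j\le d$.
\begin{center}
\begin{tabular}{c|c|c|c}
state&next state&chosen by&cost\\\hline
$o$&$P_d$ or $M_d$&leader&$(0,0)$\\
$P_j$&$P_{j-1}$ or $M_{j-1}$&follower&$(0,-2^{-j})$\\
$M_j$&$P_{j-1}$ or $M_{j-1}$&leader&$(0,2^{-j})$\\
$P_0$&$o$&--&$(1,0)$\\
$M_0$&$o$&--&$(-1,0)$
\end{tabular}
\end{center}
Let $D=\{0\}\times(-\infty,0]$.

For $u\in\R$, put $y_0=u$ and $y_j=|y_{j-1}|-2^{-j}$. Consider the scalar cost $\langle(u,1),\uc\rangle$ summed until the return to $o$, with the leader minimizing. By backward induction its value is $y_j$ from $P_j$, it is $-y_j$ from $M_j$, and it is $-|y_d|\le0$ from $o$. So \eqref{eq:halfspace} holds for $\lambda=(u,1)$, and by scaling and continuity whenever $\lambda_2\ge0$. For $\lambda_2<0$ its right side is infinite. Hence $D$ is approachable.

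If $|u|\le1$, induction gives $|y_j|\le2^{-j}$. The follower can then ensure that the scalar cost of an excursion is at least $-2^{-d}$. Let $\rho=2^{d-2}=m/8$, and let $(U,V)$ be the total vector cost at the start of an excursion. Whenever $|U|\le\rho$, the follower plays optimally for $u=U/\rho$. Every excursion changes $U$ by exactly $\pm1$, so such an excursion raises $V+U^2/(2\rho)$ by at least
\[
-2^{-d}+\frac1{2\rho}=2^{-d}.
\]
If $|U|\le\rho$ and $V\le\rho$ at the start of all but finitely many excursions, this quantity would tend to infinity while staying at most $3\rho/2$. So $n\|x_n-D\|=\max(|U|,V^+)$ exceeds $\rho$ infinitely often.
\end{proof}

\subsection{Random Transitions}

By Theorem \ref{thm:types}, a hard instance for the rate $1/\sqrt n$ must offer the follower very many transition laws. We obtain them from graphs of polynomials, which have small pairwise intersections, as in \cite{NW}. The follower changes them on nested time scales, in the manner of the lower bounds for swap regret \cite{DDFG,PR}.

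\begin{theorem}
\label{thm:lower}
For every $d\ge2$ there are a finite game and an approachable polytope $D$ with the following properties. The game has at most $64d^5$ states, at most $8d^2$ leader actions per state, $H=d+1$, and costs in a finite-dimensional $\ell_1$ space. Every pair of stationary strategies induces an irreducible chain. For some $n\ge d^d$, the follower has a strategy such that, against every strategy of the leader,
\[
\E\|x_n-D\|\ge(8d^2)^{-6}.
\]
\end{theorem}

Since $d^{\gamma d}$ outgrows every polynomial in $d$, this rules out any bound $\mathrm{poly}(|\cS|,|\cA^1|,H)\,n^{-\gamma}$ with $\gamma>0$.

In the game below, being close to $D$ means that the moves played can be regrouped into prescribed circulations. Each circulation is dated by the latest move it contains. The follower arranges that, in each successive layer of the game, the circulations must draw most of their moves from outside a longer block of time around their date. In the last layer that block is the entire play, which is impossible.

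\begin{proof}
We divide the argument into five steps.

\medskip
\noindent\textit{Step 1: The game and the target.}
Let $r$ be a power of two with $4d^2\le r<8d^2$, let $\F$ be the field with $r$ elements, and put $k=r^{d-1}$. The states are $o$ and the pairs $(j,z)$ with $1\le j\le d$ and $z\in\F^2$. We call $j$ the layer. At $o$ each agent has one action, and the next state is uniform in layer 1.

At every other state the leader has $r$ actions. The follower picks a triple $(\varphi,t,\sigma)$, consisting of a polynomial $\varphi$ over $\F$ of degree at most $d-2$, a \emph{stamp} $t\in\{1,\dots,k\}$, and a policy $\sigma\in\Pi$. From layer $j<d$ the play goes to a state $(j+1,z)$. With probability $1-1/r$ the point $z$ is uniform on the graph of $\varphi$, and otherwise it is uniform on $\F^2$. From layer $d$ the play returns to $o$. The claims about size, $H$ and irreducibility follow.

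Let $X=\ell_1(\cE)$, and let $\uc(e)$ be the unit vector at $e$. Then $x_n$ is the empirical distribution of the moves.

Let $\beta$ be a pure stationary policy of the follower. It specifies one move for each pair $(s,a)$ with $s\ne o$. Let $t(\beta)$ be the largest stamp of these moves, and let $\sigma(\beta)$ be the policy carried by a move with that stamp, with ties broken in a fixed way. Consider the stationary strategy of the leader that, in each state, follows $\sigma(\beta)$ with probability $1-1/r$ and otherwise acts uniformly. Let $\psi^\beta$ be its ergodic occupation measure against $\beta$, and let $D$ be the convex hull of all the $\psi^\beta$.

For every $\lambda\in\R^{\cE}$, (A2) gives
\[
\sup_{\psi\in\Psi_{\pi_\lambda}}\langle\lambda,\psi\rangle\le g(\lambda)\le\langle\lambda,\psi^{\beta_\lambda}\rangle.
\]
So $D$ is approachable by Proposition \ref{prop:convex}. The circulation $u_\beta=(d+1)\psi^\beta$ has mass one on each layer. It gives each state mass at least $r^{-3}$, and each move specified by $\beta$ mass at least $r^{-5}$.

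\medskip
\noindent\textit{Step 2: The follower's strategy.}
Let $n=(d+1)k\ge d^d$, so that the first $n$ stages form $k$ excursions. Order $\F$ in any way, and label these excursions lexicographically by the words in $\F^{d-1}$. For $1\le j\le d$, a \emph{$j$-block} is the set of excursions whose labels have a given prefix of length $d-j$. The 1-blocks are single excursions, each $(j+1)$-block consists of $r$ consecutive $j$-blocks, and there is one $d$-block.

For $j<d$ and the $j$-block $v$ with prefix $(\omega_1,\dots,\omega_{d-j})$, put
\[
\varphi_v(x)=\sum_{i=1}^{d-j}\omega_i\,x^{d-j-i},
\]
and let $U_v\subset\F^2$ be its graph. These graphs have two properties.
\begin{enumerate}
\item[(a)] As $v$ ranges over the $j$-blocks inside one $(j+1)$-block, the sets $U_v$ partition $\F^2$. This is because only the constant term of $\varphi_v$ varies.
\item[(b)] Distinct $j$-blocks $v,v'$ have distinct polynomials, so $|U_v\cap U_{v'}|\le d-2$.
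\end{enumerate}

In layer $j$ of excursion $t$, the follower plays $(\varphi_v,t,\sigma_t)$, where $v$ is the $j$-block containing $t$. For $j=d$ he uses the zero polynomial. It remains to define $\sigma_t$.

For a $j$-block $v$ with $j<d$ and for $z\in U_v$, let $a^*(v,z)$ be an action that the leader used least often at $(j+1,z)$ during $v$. Given $t$ and a state $(j+1,z)$, let $w$ be the $(j+1)$-block containing $t$. By (a), there is a unique $j$-block $v\subset w$ with $z\in U_v$. If $v$ ended before excursion $t$, put $\sigma_t(j+1,z)=a^*(v,z)$. In all other cases $\sigma_t$ takes a fixed default action. Thus $\sigma_t$ depends only on earlier excursions.

\medskip
\noindent\textit{Step 3: Decomposition of a nearest point.}
Fix a play, and let $N$ count its first $n$ moves. Because of the stamps, each move outside $o$ is played at most once. Let
\[
C=\sum_\beta y_\beta u_\beta,\qquad y_\beta\ge0,\quad\sum_\beta y_\beta=k,
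\]
be a point of $nD$ nearest to $N$. Write $\|N-C\|_1=\varepsilon k$, so that $\|x_n-D\|=\varepsilon/(d+1)$.

Call $\beta$ \emph{genuine} if every move it specifies has been played. For any other $\beta$, the flow $u_\beta$ has mass at least $r^{-5}$ outside the support of $N$. So the policies that are not genuine have total weight at most $r^5\varepsilon k$.

Let $C_t$ be the sum of $y_\beta u_\beta$ over the genuine $\beta$ with $t(\beta)=t$. All played moves with stamp $t$ carry $\sigma_t$, so $\sigma(\beta)=\sigma_t$ for these $\beta$. Hence $C_t$ is a circulation with the following properties.
\begin{enumerate}
\item[(c)] It is carried by moves played in excursions $1,\dots,t$.
\item[(d)] At each state $s$, at most a fraction $1/r$ of its mass lies on actions other than $\sigma_t(s)$.
\end{enumerate}
The sum of all the $C_t$ is at most $C$, and has mass at most $k$ on each layer.

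For a block $v$, put $C_v=\sum_{t\in v}C_t$. Define
\[
\Gamma_j=\sum_{j\text{-blocks }v}C_v\big(\{\text{moves in layer $j$ with stamp in }v\}\big).
\]
Exactly one move in layer 1 is played with stamp $t$, and its state receives a fraction $r^{-2}$ of the mass of $C_t$ on that layer. The single $d$-block contains all stamps. Therefore
\begin{equation}
\label{eq:ends}
\Gamma_1\le k/r^2,\qquad\Gamma_d\ge k-r^5\varepsilon k.
\end{equation}

\medskip
\noindent\textit{Step 4: From one layer to the next.}
Fix $j<d$. Consider a played move at $(j+1,z)$. Let $w$ be the $(j+1)$-block containing its stamp, and let $v\subset w$ be the $j$-block with $z\in U_v$. Call the move \emph{regular} if its stamp lies in $v$ and its leader action is not $a^*(v,z)$. Let $\xi_j$ be the number of played moves in layer $j+1$ that are not regular.

If the stamp is outside $v$, then by (a) the preceding transition missed the graph chosen by the follower. This has probability at most $1/r$ in each excursion. The moves with stamp in $v$ and action $a^*(v,z)$ number at most $k/r$ in total, by the choice of $a^*$. Hence
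\begin{equation}
\label{eq:xi}
\E\xi_j\le2k/r.
\end{equation}
The moves that are not regular have $C$-mass at most $\xi_j+\varepsilon k$, and contribute at most this much to $\Gamma_{j+1}$.

Now fix $w$, a $j$-block $v\subset w$ and $z\in U_v$. Consider the regular moves at $s=(j+1,z)$ with stamp in $w$, and let $t\in w$. If $t$ precedes $v$, then $C_t$ gives them no mass, by (c). If $t\in v$, it gives them at most $C_t(s)$. If $t$ comes after $v$, then $\sigma_t(s)=a^*(v,z)$, and it gives them at most $C_t(s)/r$, by (d). Summing over $t$, $z$, $v$ and $w$, we obtain
\[
\Gamma_{j+1}\le\sum_{j\text{-blocks }v}\ \sum_{z\in U_v}C_v\big((j+1,z)\big)+\frac kr+\xi_j+\varepsilon k.
\]

Since $C_v$ is a circulation, the inner sum equals $\sum_eC_v(e)\,p(e,\{j+1\}\times U_v)$, where $e$ ranges over the played moves in layer $j$. If the stamp of $e$ lies in $v$, we bound this probability by one. Otherwise (b) bounds it by $(d-2)/r+1/r^2\le(d-1)/r$. The double sum is thus at most $\Gamma_j+(d-1)k/r$, and
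\begin{equation}
\label{eq:recursion}
\Gamma_{j+1}\le\Gamma_j+\frac{dk}{r}+\xi_j+\varepsilon k.
\end{equation}

\medskip
\noindent\textit{Step 5: Conclusion.}
Sum \eqref{eq:recursion} over $j<d$, take expectations and divide by $k$. By \eqref{eq:ends}, \eqref{eq:xi} and $r\ge4d^2$,
\[
1-r^5\,\E\varepsilon\le\frac1{r^2}+\frac{(d-1)(d+2)}{r}+(d-1)\E\varepsilon\le\frac12+(d-1)\E\varepsilon.
\]
So $\E\varepsilon\ge1/(4r^5)$. Since $4(d+1)\le r$, we conclude that $\E\|x_n-D\|\ge r^{-6}\ge(8d^2)^{-6}$.
\end{proof}

\begin{remark}
The example can be restated with finitely many scalar constraints. The $\ell_1$ distance to the polytope $D$ is the maximum of finitely many affine functions $\langle\lambda_i,x\rangle-\max_{y\in D}\langle\lambda_i,y\rangle$ with $\|\lambda_i\|_\infty\le1$. Take half the values of these functions at $\uc(e)$ as new costs. With the supremum norm and the negative orthant as target, Theorem \ref{thm:lower} then holds with its bound halved.
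\end{remark}

\section{Conclusion}
\label{sec:conclusion}

In a recurrent Stackelberg stochastic game, a set that can be approached at all can be approached at rate $1/\sqrt n$, and at rate $1/n$ if the transitions are deterministic. These bounds are uniform over the cost space, the target and the follower's actions. Such uniform bounds require constants that are superpolynomial in the numbers of states and leader actions.

We have not determined the best constant for random transitions. Theorem \ref{thm:main} gives order $H\sqrt{m|\cS|}$, while the examples of Theorem \ref{thm:lower} show only that it must be at least $\exp(\Omega(|\cS|^{1/5}))$. Our strategies also hold the policy fixed during an excursion and use the transition laws of the observed moves. We do not know whether the same uniform rates hold under the uni-chain assumption, or when the transition laws must be learned.

\bigskip
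\noindent\textbf{\large APPENDIX}

\medskip
We recall some standard facts about scalar games, with proofs. Suppose that $\cE$ is finite and Assumption \ref{ass:rec} holds, and let $\lambda\in\R^{\cE}$. For $g\in\R$, consider the equation
\[
h(s)=\min_a\max_b\Big(\lambda(s,a,b)-g+\sum_{s'\ne o}p((s,a,b),s')h(s')\Big),\qquad s\in\cS.
\]
By \eqref{eq:T}, the right side is a contraction of modulus $1-1/H$ in the norm $\max_s|h(s)|/T(s)$. Its fixed point is continuous in $g$. It is non-negative for $g=\min\lambda$ and non-positive for $g=\max\lambda$. So $h(o)=0$ for some $g=g(\lambda)$.

Let $\pi_\lambda(s)$ be a minimizing action, and let $\beta_\lambda(s,a)$ be a maximizing reply to each action $a$. For a move $e=(s,a,b)$, the quantity
\[
\lambda(e)-g(\lambda)+\sum_{s'}p(e,s')h(s')-h(s)
\]
is then non-positive if $a=\pi_\lambda(s)$, and non-negative if $b=\beta_\lambda(s,a)$. Summing it over an excursion and using optional stopping gives (A1) below. Integrating it against an ergodic occupation measure gives (A2).

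\begin{enumerate}
\item[(A1)] Let an excursion have move counts $N$ and length $\ell$. If the leader uses $\pi_\lambda$, then $\E\langle\lambda,N\rangle\le g(\lambda)\E\ell$. If the follower uses $\beta_\lambda$, then $\E\langle\lambda,N\rangle\ge g(\lambda)\E\ell$.
\item[(A2)] Let $\psi$ be an ergodic occupation measure. If it is carried by the moves of $\pi_\lambda$, then $\langle\lambda,\psi\rangle\le g(\lambda)$. If it is carried by the moves of $\beta_\lambda$, then $\langle\lambda,\psi\rangle\ge g(\lambda)$.
\item[(A3)] Under any strategies, $\E\ell^2\le2H^2$.
\end{enumerate}
For (A3), Assumption \ref{ass:rec} gives $\E(\ell-j)^+\le H\,\mathbb P(\ell>j)$ for every $j\ge0$. Summing over $j$ gives $\E[\ell(\ell+1)/2]\le H\,\E\ell\le H^2$. Both (A1) and (A3) hold conditionally on the history before the excursion.

\end{document}
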